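# ON THE SMOOTHED COMPLEXITY OF TIHONOV APPROXIMANTS FOR MONOTONE COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

As the regularization parameter decreases, the Tihonov approximant of a monotone complementarity problem in $\Re^n$ may change its support exponentially, or even infinitely, often. We bound the expected number of changes after a small Gaussian perturbation.

Suppose that the operator is $L$-Lipschitz, possibly nonlinear, and that noise of standard deviation $\sigma$ is added to its constant term only. The expected number of changes in the ball of radius $K$ is then at most $\Lambda(3+\frac12\sqrt{\log_+\Lambda})$, where $\Lambda=\sqrt nLK/\sigma$. This order is attained, logarithm included, whenever $n\ge3$ and $\Lambda/n$ exceeds an absolute constant.

If the argument is also translated at random, a polynomial bound holds for every continuous monotone operator on $\Re^n$, given only bounds on a solution and on the value at the origin. For normalized monotone linear problems under small skew-symmetric noise, the entire path has $O(\sqrt n\,\sigma^{-1}\log(2n/\sigma))$ expected changes, whether or not the problem is feasible.

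AMS(MOS) Classification: 90C33, 90C31, 68Q25

Keywords: Monotone operators, complementarity, Tihonov regularization, smoothed analysis, active sets.

## 1. Introduction

Let $F:\Re^n_+\to\Re^n$ be continuous and *monotone*, that is,
$$\langle F(x)-F(y),\,x-y\rangle\ge0\qquad\forall x,y\in\Re^n_+.$$
The problem $NLCP(F)$ asks for $x\ge0$ with $F(x)\ge0$ and $\langle x,F(x)\rangle=0$. For $F(x)=Mx+q$, with $M$ positive semidefinite but not necessarily symmetric, it is written $LCP(M,q)$.

For each $\varepsilon>0$, the problem $NLCP(F+\varepsilon I)$ has exactly one solution $x(\varepsilon)$, the *approximant*. If $NLCP(F)$ is solvable, the approximants tend to its least two-norm solution as $\varepsilon\downarrow0$. Subramanian [1985] proved that for $\varepsilon'<\varepsilon$,
$$\|x(\varepsilon')-x(\varepsilon)\|^2\le\frac{\varepsilon-\varepsilon'}{\varepsilon+\varepsilon'}\left(\|x(\varepsilon')\|^2-\|x(\varepsilon)\|^2\right).\tag{1.1}$$
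He used the resulting growth estimates to meet a prescribed tolerance in the linear case, and set aside the computation of the approximants.

Once its support is known, $x(\varepsilon)$ is determined by a system of equations. The combinatorial work in following the approximants to their limit is therefore measured by the number of changes of support. In the worst case this number is not even finite. For any 1-Lipschitz function $\psi$, the operator
$$F(a,s)=(a-1,\ s+\psi(a))\tag{1.2}$$
is monotone, and the support changes at every sign change of $\psi$ in $(0,1)$.

Exponential examples are well known for complementary pivoting [Murty, 1978] and for regularization paths in statistics [Gärtner, Jaggi & Maria, 2012], [Mairal & Yu, 2012]. Smoothed analysis [Spielman & Teng, 2004] asks whether such examples survive a small random perturbation. For linear programs with $d$ variables and $m$ constraints, Bach and Huiberts [2025] give a simplex method with $O(\sigma^{-1/2}d^{11/4}\log^{7/4}m)$ expected pivots for small $\sigma$. Kelner and Spielman [2006] obtain bounds by perturbing only the right-hand side. For the Lasso path, Li and Singer [2018] proved a polynomial bound with high probability, and Sharma [2026] one in expectation. These results concern other paths and rest on polyhedral structure. We know of no smoothed bound in the literature for the path $x(\varepsilon)$, or for a path defined by a general nonlinear monotone operator.

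Our principal result determines the smoothed number of changes for $L$-Lipschitz operators when only the constant term is perturbed. Inside the ball of radius $K$, its largest possible value is of order
$$\Lambda\sqrt{\log\Lambda},\qquad \Lambda=\sqrt n\,LK/\sigma,$$
provided $n\ge3$ and $\Lambda/n$ exceeds an absolute constant (Theorems 4.1 and 5.2). The square root on the logarithm comes from the differential form of (1.1).

Theorem 3.1 dispenses with Lipschitz continuity, at the price of a second perturbation. Given a bound on the solution, it also supplies in advance a single $\varepsilon$ that reveals the support of the perturbed solution with high probability. Section 6 removes the radius $K$ for linear problems whose matrix is perturbed as well. Throughout we count changes of support, not arithmetic operations.

We close with notation. The symbol $\|\cdot\|$ denotes the two-norm or the spectral norm, $e$ is the vector of ones, and $e_j$ is the $j$-th unit vector. We write $q_+$ for the positive part of $q$, and $\log_+=\max(\log,0)$. The density of $N(0,\sigma^2)$ is $\varphi_\sigma$, and $E[X;\mathcal A]$ is the expectation of $X$ over the event $\mathcal A$. The letters $c,C$ stand for positive absolute constants. For a function of $\varepsilon$ we put
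$$\dot x=-\varepsilon\,dx/d\varepsilon,$$
so that the length of a path is $\int\|\dot x\|\,d\varepsilon/\varepsilon$. Proofs end with ∎.

## 2. Approximants and breakpoints

In what follows $F$ is always continuous and monotone on $\Re^n_+$.

**2.1 Definition.** *For $q\in\Re^n$ and $\varepsilon>0$, let $x=x(\varepsilon)=x(\varepsilon,q)$ solve $NLCP(F+q+\varepsilon I)$, and let $w=F(x)+q+\varepsilon x$ be its slack. A pair $(\varepsilon,i)$ is a breakpoint if $x_i=w_i=0$. The number of breakpoints is $N$, and the number of those with $\|x(\varepsilon)\|\le K$ is $N_K$.*

By Proposition 2.5 below, the functions $x_i-w_i$ are continuous. They vanish only at breakpoints, so the support is constant on any interval free of breakpoints. Being a breakpoint is a closed condition on $\varepsilon$ and the data, so $N$ and $N_K$ are Borel functions of the data.

**2.2 Proposition.** *The norm $\|x(\varepsilon)\|$ is nonincreasing in $\varepsilon$, and $\varepsilon\|x(\varepsilon)\|\le\|F(0)+q\|$. The norm is bounded if and only if $NLCP(F+q)$ is solvable. In that case $x(\varepsilon)$ tends to the least two-norm solution $x^*$ as $\varepsilon\downarrow0$.*

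The inequality follows from $0=\langle x,w\rangle\ge\langle x,F(0)+q\rangle+\varepsilon\|x\|^2$. For the rest, see [Subramanian, 1985, Corollary 3.5] and [Facchinei & Pang, 2003, Section 12.2].

Let $x$ solve $NLCP(F+q+\varepsilon I)$ and let $y$ solve $NLCP(F+p+\varepsilon'I)$, where $\varepsilon,\varepsilon'\ge0$. Their slacks satisfy $\langle w_y-w_x,y-x\rangle\le0$, and hence
$$0\le\langle F(y)-F(x),y-x\rangle\le\langle q-p,y-x\rangle+\langle\varepsilon x-\varepsilon'y,y-x\rangle.\tag{2.3}$$
The last term equals $(\varepsilon+\varepsilon')\langle x,y\rangle-\varepsilon\|x\|^2-\varepsilon'\|y\|^2$. Thus, for any vectors $x,y$,
$$\langle\varepsilon x-\varepsilon'y,y-x\rangle\le(\sqrt\varepsilon-\sqrt{\varepsilon'})^2\,\|x\|\,\|y\|.\tag{2.4}$$

**2.5 Proposition.** *Put $f(\varepsilon)=F(x(\varepsilon))$.*

*a) $\|x(\varepsilon,p)-x(\varepsilon,q)\|\le\|p-q\|/\varepsilon$.*

*b) The path $x(\varepsilon)$ is locally Lipschitz. Wherever the derivatives exist,*
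$$\|\dot x\|^2\le\langle x,\dot x\rangle,\qquad\|\dot x\|\le\|x\|,\qquad\langle\dot f,\dot x\rangle\le\varepsilon\langle x,\dot x\rangle.$$

*c) If $x(\varepsilon,\cdot)$ is differentiable at $q$ with Jacobian $-R$, then $R$ is positive semidefinite, $\dot x$ exists, and $\|\dot x\|^2\le\varepsilon\|x\|^2\operatorname{tr}R$.*

**Proof**

With $\varepsilon'=\varepsilon$, (2.3) gives $\varepsilon\|y-x\|^2\le\langle q-p,y-x\rangle$. This proves (a). In the setting of (c) it also gives $\varepsilon\|Rv\|^2\le\langle v,Rv\rangle$ for all $v$.

With $p=q$, (2.3) gives
$$\langle F(y)-F(x),y-x\rangle+\varepsilon'\|y-x\|^2\le(\varepsilon-\varepsilon')\langle x,y-x\rangle.$$
This is the inequality from which Subramanian derives (1.1). It shows that $\|y-x\|\le|\varepsilon-\varepsilon'|\,\|x\|/\varepsilon'$. Dividing it by $(\varepsilon-\varepsilon')^2$ and letting $\varepsilon'\to\varepsilon$ gives (b).

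Finally, $y=x(\varepsilon',q)$ satisfies $y=x(\varepsilon,\,q+(\varepsilon'-\varepsilon)y)$. Hence $\dot x=\varepsilon Rx$, and
$$\|\dot x\|^2\le\varepsilon\langle x,Rx\rangle\le\varepsilon\|x\|^2\operatorname{tr}R.\qquad∎$$

Let $y^i(\varepsilon)\in\Re^n$ be the approximant of the monotone problem obtained by fixing $x_i=0$ and discarding the conditions on $w_i$. Put $h_i(\varepsilon)=F_i(y^i(\varepsilon))$. Neither function depends on $q_i$.

**2.6 Proposition.** *We have $x_i(\varepsilon)=0$ if and only if $h_i(\varepsilon)+q_i\ge0$, and in that case $x(\varepsilon)=y^i(\varepsilon)$. The pair $(\varepsilon,i)$ is a breakpoint if and only if $h_i(\varepsilon)+q_i=0$.*

**Proof**

If $x_i=0$, then $x$ solves the reduced problem, so $x=y^i$ and $w_i=h_i+q_i$. If $h_i+q_i\ge0$, then $y^i$ solves the full problem, so again $x=y^i$. ∎

We shall use the theorems of Rademacher and Kirszbraun, and the area formula [Federer, 1969]. The last says that if $h$ is locally Lipschitz on an interval $J$ and the random variable $\xi$ has density $\varphi$, then
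$$E\,\#\{t\in J:h(t)=\xi\}=\int_J\varphi(h(t))\,|h'(t)|\,dt.\tag{2.7}$$
We also need the elementary identity
$$\varphi_\sigma(h)=\sigma^{-2}E[\xi;\ h+\xi>0],\qquad h\in\Re,\quad\xi\sim N(0,\sigma^2).\tag{2.8}$$

## 3. Breakpoints for arbitrary monotone operators

In this section we perturb both the argument and the value of $F$. The operator then enters the estimate only through two norms.

**3.1 Theorem.** *Let $F$ be continuous and monotone on all of $\Re^n$. Let $l\sim N(0,\tau^2I)$ and $q\sim N(0,\sigma^2I)$ be independent, and consider the approximants of $\tilde F(x)=F(x+l)+q$. Given $K,B>0$, let $\mathcal A$ be the event that $NLCP(\tilde F)$ has a solution of norm at most $K$. Then*

*a)* $\quad E\big[N;\ \mathcal A,\ \|\tilde F(0)\|\le B\big]\le2n\sqrt{\dfrac{KB}{\pi\sigma\tau}}$;

*b) for every $\bar\varepsilon>0$, the probability that $\mathcal A$ occurs and the supports of $x(\bar\varepsilon)$ and $x^*$ differ is at most $nK\sqrt{\bar\varepsilon/(\pi\sigma\tau)}$.*

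**Proof**

In this proof we also admit breakpoints at $\varepsilon=0$, with $x(0)=x^*$ when it exists. Fix $i$. The variables
$$u=\frac{l_i/\tau-q_i/\sigma}{\sqrt2},\qquad v=\frac{l_i/\tau+q_i/\sigma}{\sqrt2}$$
are independent and standard normal. Condition on $u$ and on all $l_j,q_j$ with $j\ne i$.

Suppose that $(\varepsilon,i)$ is a breakpoint for the value $v$, with data $l,q$, approximant $x$ and slack $w$. Suppose that $(\varepsilon',i)$ is one for the value $v'$, with data $l',q'$, approximant $y$ and slack $w'$. The vectors $x,y,w,w'$ vanish in position $i$, while $l-l'$ and $q-q'$ vanish elsewhere. Therefore
$$\begin{aligned}0&\le\langle F(x+l)-F(y+l'),\ x+l-y-l'\rangle\\&=\langle w-w',x-y\rangle+\langle\varepsilon x-\varepsilon'y,y-x\rangle-(q_i-q_i')(l_i-l_i').\end{aligned}$$
The first term is nonpositive, and $(q_i-q_i')(l_i-l_i')=\sigma\tau(v-v')^2/2$. By (2.4),
$$\tfrac12\sigma\tau\,(v-v')^2\le(\sqrt\varepsilon-\sqrt{\varepsilon'})^2\|x\|\,\|y\|.\tag{3.2}$$

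Consider all pairs $(\sqrt\varepsilon,v)$ that arise from breakpoints of index $i$ with $\|x\|\le K$. By (3.2) they lie on the graph of a function with Lipschitz constant $K\sqrt{2/(\sigma\tau)}$. Extend this function to $[0,\infty)$ with the same constant and apply (2.7). The expected number of such breakpoints in $[0,\bar\varepsilon]$ is at most
$$K\sqrt{\bar\varepsilon/(\pi\sigma\tau)}.$$
On $\mathcal A$ the path is continuous on $[0,\bar\varepsilon]$ and has norm at most $K$. The supports at its two ends can differ only if a breakpoint occurs. Summing over $i$ proves (b).

For breakpoints with $\varepsilon>0$ and $\varepsilon\|x\|\le B$, (3.2) shows in the same way that the pairs $(1/\sqrt\varepsilon,v)$ lie on a graph with Lipschitz constant $B\sqrt{2/(\sigma\tau)}$. The expected number of these in $[\bar\varepsilon,\infty)$ is at most $B/\sqrt{\pi\sigma\tau\bar\varepsilon}$. By Proposition 2.2, the two counts cover every breakpoint on the event in (a). Take $\bar\varepsilon=B/K$ and sum over $i$. ∎

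**Remark**

The rotation to $(u,v)$ is the device of Minty [1962]. Part (b) is a quantitative relative of generic strict complementarity [Spingarn & Rockafellar, 1979].

For $\sigma=\tau\to0$, the order $1/\sigma$ in (a) cannot be lowered. Take (1.2) with $\psi(a)=8\sigma\sin(a/8\sigma)$ and $K=B=2$. There are at least $c/\sigma$ breakpoints whenever all four noise variables lie in $[-3\sigma,3\sigma]$. We do not know whether the factor $n$ is best possible.

## 4. Breakpoints for Lipschitz operators

We now perturb the constant term alone, so that any sparsity or saddle structure of $F$ is retained.

**4.1 Theorem.** *Let $F$ be $L$-Lipschitz on $\{x\ge0:\|x\|\le K\}$, let $q\sim N(0,\sigma^2I)$, and put $\Lambda=\sqrt n\,LK/\sigma$. Then*
$$E\,N_K\le\Lambda\left(3+\tfrac12\sqrt{\log_+\Lambda}\right).$$
*If moreover $\|F(x)-F(y)\|^2\le L\langle F(x)-F(y),x-y\rangle$ on that set, then $E\,N_K\le2\Lambda$.*

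**Proof**

We first reduce the count to a length. By Proposition 2.2, the sets
$$J=\{\varepsilon:\|x(\varepsilon)\|\le K\},\qquad J_i=\{\varepsilon:\|y^i(\varepsilon)\|\le K\}$$
are intervals. On them $f$ and $h_i$, respectively, are locally Lipschitz. Since $J_i$ and $h_i$ do not depend on $q_i$, Proposition 2.6 and (2.7) give the exact formula
$$E\,N_K=\sum_{i=1}^nE\int_{J_i}\varphi_\sigma(h_i)\,|\dot h_i|\,\frac{d\varepsilon}\varepsilon.\tag{4.2}$$

Insert (2.8) with $\xi=q_i$. On the open set where $h_i+q_i>0$ we have $y^i=x$, and hence $h_i=f_i$. Consequently
$$\begin{aligned}E\,N_K&\le\sigma^{-2}E\int_J\sum_i(q_i)_+|\dot f_i|\,\frac{d\varepsilon}\varepsilon\\&\le\sigma^{-2}E\big[\|q_+\|\,\ell_f\big]\le\frac1\sigma\sqrt{\frac n2}\,\big(E\,\ell_f^2\big)^{1/2},\end{aligned}\tag{4.3}$$
where $\ell_f$ is the length of $f$ over $J$. We have $\ell_f\le L\ell_x$, where $\ell_x$ is the length of $x$ over $J$. Put $\varepsilon_0=L/\max(\Lambda,1)$ and divide $J$ into three ranges.

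*The range $\varepsilon\ge L$.* If $x_i>0$, then $f_i+q_i+\varepsilon x_i$ vanishes near $\varepsilon$, so $x_i=\dot x_i+\dot f_i/\varepsilon$. Thus $\|x\|\le2\|\dot x\|$ almost everywhere in this range. By Proposition 2.5(b),
$$\|x\|\,\|\dot x\|\le2\|\dot x\|^2\le2\langle x,\dot x\rangle.$$
So the speed of $x$ is at most twice that of the monotone function $\|x\|$. This range contributes at most $2K$ to $\ell_x$.

*The range $\varepsilon_0\le\varepsilon\le L$.* By Proposition 2.5(b),
$$\int_J\|\dot x\|^2\,\frac{d\varepsilon}\varepsilon\le\int_J\langle x,\dot x\rangle\,\frac{d\varepsilon}\varepsilon\le\frac{K^2}2.\tag{4.4}$$
By the Cauchy–Schwarz inequality, this range contributes at most $K\sqrt{\frac12\log_+\Lambda}$.

*The range $\varepsilon\le\varepsilon_0$.* Fix $\varepsilon$. By Proposition 2.5(a), the matrix $R$ of 2.5(c) exists for almost every $q$. Choose $K'>K$ such that $\|x\|=K'$ has probability zero, and let $\Pi$ be the projection onto the ball of radius $K'$. Off the sphere, its Jacobian $\Pi'$ is symmetric positive semidefinite, and it equals $I$ inside. Hence $\operatorname{tr}(\Pi'(x)R)\ge0$. Gaussian integration by parts, applied to the bounded Lipschitz map $q\mapsto\Pi(x(\varepsilon,q))$, gives
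$$E[\operatorname{tr}R;\ \|x\|\le K]\le E\operatorname{tr}(\Pi'(x)R)=-\sigma^{-2}E\langle q,\Pi(x)\rangle\le K'\sqrt n/\sigma.$$
Let $K'\downarrow K$ and apply 2.5(c). We obtain
$$E\big[\|\dot x\|^2;\ \|x\|\le K\big]\le K^2\varepsilon\Lambda/L.$$
By Minkowski's inequality, the contribution of this range has root mean square at most
$$\int_0^{\varepsilon_0}K\sqrt{\varepsilon\Lambda/L}\;\frac{d\varepsilon}\varepsilon\le2K.$$

Altogether $(E\,\ell_x^2)^{1/2}\le K\big(4+\sqrt{\frac12\log_+\Lambda}\big)$, and (4.3) gives the first assertion.

Under the additional hypothesis, 2.5(b) gives $\|\dot f\|^2\le L\varepsilon\langle x,\dot x\rangle$ on $J$. By (4.4) and the Cauchy–Schwarz inequality, the whole range $\varepsilon\le L$ contributes at most $LK/\sqrt2$ to $\ell_f$. Thus $\ell_f\le(2+1/\sqrt2)LK$, and (4.3) gives $E\,N_K\le2\Lambda$. ∎

**Remark**

A locally Lipschitz function maps the set where its derivative is zero or undefined onto a null set. Hence, almost surely, $h_i+q_i$ changes sign at each breakpoint counted by $N_K$, and every such breakpoint is a true change of support.

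The additional hypothesis holds for the gradient of a convex function on $\Re^n$ when that gradient is $L$-Lipschitz. Formula (4.2) is of the type introduced by Rice [1945]. Deleting variables to gain independence appears in [Li & Singer, 2018], and the trace identity is that of Stein [1981].

The perturbation can also be introduced deliberately, within a prescribed tolerance.

**4.5 Corollary.** *Let $F$ satisfy the Lipschitz hypothesis of Theorem 4.1, and let $NLCP(F)$ have a solution $z$ with $3\|z\|_1\le K$. Given $\delta>0$, put $\sigma=\delta/(3\sqrt{2\log4n})$. Draw $q$ from $N(\frac23\delta e,\sigma^2I)$ conditioned on $q\in[\delta/3,\delta]^n$. Then $x(\varepsilon,q)$ converges, as $\varepsilon\downarrow0$, to a point $x^*$ with*
$$x^*\ge0,\qquad F(x^*)\ge-\delta e,\qquad|\langle x^*,F(x^*)\rangle|\le\delta\|z\|_1,$$
*and the entire path satisfies $E\,N\le\Lambda(6+\sqrt{\log_+\Lambda})$, with $\Lambda=\sqrt n\,LK/\sigma$.*

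**Proof**

By (2.3), $\langle q+\varepsilon x,x-z\rangle\le0$. Hence either $\|x\|\le\|z\|$ or $\langle q,x\rangle\le\langle q,z\rangle$. In both cases $\|x\|\le3\|z\|_1$. So $N=N_K$, and the limit $x^*$ exists and solves $NLCP(F+q)$. In the limit,
$$|\langle x^*,F(x^*)\rangle|=\langle q,x^*\rangle\le\langle q,z\rangle\le\delta\|z\|_1.$$
The conditioning event has probability at least $1-2n\exp(-\log4n)=\frac12$. Now apply Theorem 4.1 to $F+\frac23\delta e$. ∎

## 5. Sharpness of the bound

To attain the bound we need a path of length about $\sqrt{\log\Lambda}$, and slacks that oscillate all along it, even when $\varepsilon$ is very small. The next lemma provides the oscillation at an arbitrarily small cost in monotonicity. Subscripts on $U$, $V$ and $W$ denote partial derivatives.

**5.1 Lemma.** *For all $\eta,\beta>0$ there is a smooth function $V(b,s)$ on $\Re^2$ with*
$$|V_b|,\ |V_s|,\ |V_{bb}|,\ |V_{ss}|\le\eta,\qquad|V_{bs}|\le1,\qquad\int_\beta^{2\beta}|V_{bs}(b,0)|\,db\ge\frac\beta2.$$

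**Proof**

Fix a smooth odd function $\omega$ supported in $[-1,1]$, with $|\omega'|\le\omega'(0)=1$. Choose $0<\kappa\le\frac12$ such that $\kappa\max(1,\max|\omega''|)<\eta$.

Let $\mathcal U$ consist of the smooth functions $U(b,s)$ that are $2\pi$-periodic in $b$, odd in $s$, zero for $|s|\ge1$, and satisfy
$$\max|U_{bb}|<\eta,\qquad\max|U_{ss}|<\eta,\qquad\max|U_{bs}|<1.$$
For $U\in\mathcal U$ put $p(b)=U_{bs}(b,0)$, and let $m(U)$ be the mean of $p^2$ over a period. With $\alpha=\kappa(1-p^2)$ and a positive integer $\lambda$, set
$$U^\lambda=U+\lambda^{-2}\alpha(b)\sin(\lambda b)\,\omega(\lambda s).$$

This differs from $U$ only in the strip $|s|\le1/\lambda$. By oddness, $U_{bb}$ and $U_{ss}$ vanish on $s=0$. So, uniformly in the strip,
$$\begin{aligned}U^\lambda_{bb}&=-\alpha\sin(\lambda b)\,\omega(\lambda s)+O(1/\lambda),\\U^\lambda_{ss}&=\alpha\sin(\lambda b)\,\omega''(\lambda s)+O(1/\lambda),\\U^\lambda_{bs}&=p+\alpha\cos(\lambda b)\,\omega'(\lambda s)+O(1/\lambda).\end{aligned}$$
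Since $\max(|p|+\alpha)<1$, we have $U^\lambda\in\mathcal U$ for large $\lambda$.

By the Riemann–Lebesgue lemma, $m(U^\lambda)-m(U)$ tends to half the mean of $\alpha^2$. This is at least $\frac12\kappa^2(1-m(U))^2$. Thus $m(U)$ can be increased by $\kappa^2/9$ as long as it is below $\frac12$. Starting from $U=0$, we reach some $U\in\mathcal U$ with $m(U)\ge\frac12$ in finitely many steps. The mean of $|p|$ is then at least $\frac12$.

Take $V(b,s)=\mu^{-2}U(\mu b,\mu s)$, where $\mu$ is a sufficiently large integer multiple of $2\pi/\beta$. ∎

**5.2 Theorem.** *There are absolute constants $c,C_0>0$ with the following property. If $n\ge3$ and $\Lambda=\sqrt n\,LK/\sigma\ge C_0n$, then some monotone $L$-Lipschitz operator $F:\Re^n\to\Re^n$ satisfies, for $q\sim N(0,\sigma^2I)$,*
$$E\,N_K\ge c\,\Lambda\sqrt{\log\Lambda}.$$

**Proof**

After rescaling $x$, $F$, $q$ and $\varepsilon$, we may assume $K=1$ and $L=4$. Then $\sigma\sqrt n\le4/C_0$, which we may take as small as needed. Let $T$ be the largest integer with $144\sqrt T\,16^T\sigma\le1$. For large $C_0$ we have $T\ge3$ and $\Lambda\le\sigma^{-2}$, so that $T\ge c\log\Lambda$. Put $\beta=1/(24\sqrt T)$.

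We first build a planar operator whose path zigzags. For $1\le k\le T$ let
$$\varepsilon_k=4^{-T-k},\qquad z_k=\left(\frac14+\frac k{4T},\ b_k\right),$$
where $b_k=0$ for odd $k$ and $b_k=3\beta$ for even $k$. Note that $\|z_k\|<0.52$. Define $P(z_k)=-\varepsilon_kz_k$. For $k<j$ and $\theta=\varepsilon_j/\varepsilon_k\le\frac14$,
$$\begin{aligned}\langle P(z_j)-P(z_k),z_j-z_k\rangle&=\varepsilon_k\langle z_k-\theta z_j,z_j-z_k\rangle\\&\ge\varepsilon_k\left(\frac1{32T}-9\beta^2\right)=\frac{\varepsilon_k}{64T}\\&\ge\varepsilon_k^2\ge\|P(z_j)-P(z_k)\|^2.\end{aligned}$$
Thus $2P-I$ is nonexpansive on these points. By Kirszbraun's theorem, $P$ extends to a monotone 1-Lipschitz operator on $\Re^2$. Its approximant at $\varepsilon_k$ is $z_k$.

Let $m=n-2$, and write $x=(a,b,s)$ with $s\in\Re^m$. Take $V$ from Lemma 5.1 with $\eta=\sigma/\sqrt m$, and put
$$W(b,s)=\frac1{\sqrt m}\sum_{j=1}^mV(b,s_j),\qquad F(x)=\Big(P(a,b)+(0,\ \sigma b-W_b),\ \ s+\nabla_sW\Big).$$
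We have $|W_b|,|W_{bb}|\le\sigma$ and $|W_{s_j}|,|W_{s_js_j}|\le\sigma/m$. Apart from the term $P$, the Jacobian of $F$ is a diagonal matrix with entries in $[0,2]$ plus a skew-symmetric matrix of norm at most 1. So $F$ is monotone and 4-Lipschitz.

Fix $i\ge3$ and write $y^i(\varepsilon)=(a,b,s)$. Consider the event
$$q_1^2+q_2^2\le9\sigma^2,\qquad\sum_{j\ne i}q_j^2\le4n\sigma^2.$$
By Markov's inequality it has probability at least $1-\frac29-\frac14>\frac12$. Assume that it occurs.

The pair $(a,b)$ is the approximant of $P+r$, where $r=(q_1,\ q_2+\sigma b-W_b)$ is evaluated at $y^i(\varepsilon)$. Let $d$ be its distance from $z_k$ when $\varepsilon=\varepsilon_k$. Then $b\le1+d$, and Proposition 2.5(a) gives
$$d\le\frac{\|r\|}{\varepsilon_k}\le16^T\sigma\,(5+d)\le\frac\beta6(5+d).$$
Hence $d\le\beta$. It follows that $b(\varepsilon)$ crosses $[\beta,2\beta]$ on each of the $T-1$ intervals $[\varepsilon_{k+1},\varepsilon_k]$.

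By complementarity, each positive $s_j$ satisfies $s_j\le|q_{j+2}|+\sigma/m$. So $\|s\|\le3\sigma\sqrt n$. For large $C_0$ this gives $\|y^i(\varepsilon_T)\|\le1$, and therefore $[\varepsilon_T,\varepsilon_1]\subset J_i$.

Finally, $h_i=V_s(b,0)/\sqrt m$. Thus $|h_i|\le\sigma$, and the total variation of $h_i$ on $[\varepsilon_T,\varepsilon_1]$ is at least $(T-1)\beta/(2\sqrt m)$. Summing over the $m$ indices $i\ge3$ in (4.2), we get
$$E\,N_K\ge\frac m2\cdot\frac{\varphi_1(1)}\sigma\cdot\frac{(T-1)\beta}{2\sqrt m}\ge c\,\frac{\sqrt{nT}}\sigma.$$
Since $\Lambda=4\sqrt n/\sigma$ and $T\ge c\log\Lambda$, the theorem follows. ∎

**Remark**

Lemma 5.1 is in the spirit of the examples of Ornstein [1962], in which pure second derivatives fail to control the mixed one. Tihonov paths of infinite length go back to Torralba [1996].

Theorem 5.2 concerns the expectation only, and does not assert that a typical perturbation has this many breakpoints. Theorem 6.5 gives a slightly smaller count that survives every small perturbation of linear data preserving monotonicity.

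## 6. Application to LCP(M, q)

Theorem 4.1 applies to $LCP(M,q)$ with $L=\|M\|$. If the matrix is perturbed too, neither a radius nor feasibility is needed. We use skew-symmetric noise, since it preserves monotonicity. It does not preserve symmetry or sparsity.

Let $G$ be a skew-symmetric matrix of order $n+1$, with independent standard normal entries above the diagonal. Let $G_0$ consist of its first $n$ rows. We use the standard estimate $E\|G\|^4\le Cn^2$ [Davidson & Szarek, 2001].

**6.1 Theorem.** *Let $\bar M$ be positive semidefinite, and let $\bar A=[\bar M\ \ \bar q]$ satisfy $\|\bar A\|\le1$. Let $0<\sigma\le1/\sqrt n$ and $A=[M\ \ q]=\bar A+\sigma G_0$. Then the path of $LCP(M+\varepsilon I,q)$, $0<\varepsilon<\infty$, satisfies*
$$E\,N\le C\,\frac{\sqrt n}\sigma\,\log\frac{2n}\sigma.$$

**Proof**

Write $\hat x=(x,1)$ and $u=\hat x/\|\hat x\|$, and let $\ell_u$ be the length of $u(\varepsilon)$. We first show that
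$$E\,N\le\sigma^{-1}E\big[\|G\|\,\|A\|\,\ell_u\big].\tag{6.2}$$

Fix $i$ and condition on the entries of $G$ outside row and column $i$. This determines $y^i$ and $v=\hat y^i/\|\hat y^i\|$. By Proposition 2.6, the breakpoints of index $i$ are the zeros of $H=A_i\hat y^i$, where $A_i$ is the $i$-th row of $A$. Apply (2.7) to $q_i$ and then integrate over the rest of that row. The expected number of zeros is
$$\int_0^\infty p_H(0)\,E\big[\,|\dot H|\ \big|\ H=0\big]\,\frac{d\varepsilon}\varepsilon,$$
where $p_H(0)=\varphi_\sigma(\bar A_iv)/\|\hat y^i\|$ is the density of $H(\varepsilon)$ at zero.

When $H=0$ we have $\dot H=\|\hat y^i\|A_i\dot v$. The vectors $v$ and $\dot v$ are orthogonal and vanish in position $i$, so $A_iv$ and $A_i\dot v$ are independent. By (2.8), the integrand therefore equals
$$\varphi_\sigma(\bar A_iv)\,E|A_i\dot v|=\sigma^{-1}E\big[(G_iv)\,|A_i\dot v|;\ A_iv>0\big].$$
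If $A_iv>0$, then $v=u$ near $\varepsilon$. So the integrand is at most $\sigma^{-1}E\big[|G_iu|\,|A_i\dot u|\big]$. Remove the conditioning, sum over $i$, and use the Cauchy–Schwarz inequality. This proves (6.2).

Since $\|A\|\le1+\sigma\|G\|$ and $\sigma\sqrt n\le1$, it remains to show that $(E\,\ell_u^2)^{1/2}\le C\log(2n/\sigma)$. Put $\varepsilon_0=\sigma/(n+1)^2$. By Propositions 2.2 and 2.5(b),
$$\|\dot u\|\le\|\dot x\|/\|\hat x\|\le\min(1,\ \|q\|/\varepsilon).$$
Hence the range $\varepsilon\ge\varepsilon_0$ contributes at most $\|q\|+\log(1/\varepsilon_0)$ to $\ell_u$, and $E\|q\|^2\le2$.

For smaller $\varepsilon$ we normalize onto the simplex, putting $z=\hat x/\langle e,\hat x\rangle$. Fix $\varepsilon$ and an index $j\le n+1$, and let $D=e_je^T-ee_j^T$. Let $y$ be the approximant for the noise $G+\theta D$ and the parameter $\varepsilon'$, and put $z'=\hat y/\langle e,\hat y\rangle$.

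Apply (2.3), with $p-q$ equal to the first $n$ components of $\sigma\theta D\hat y$. Since $D$ is skew-symmetric,
$$\langle p-q,y-x\rangle=-\sigma\theta\langle D\hat y,\hat x\rangle=\sigma\theta\,\langle e,\hat x\rangle\langle e,\hat y\rangle\,(z_j'-z_j).$$
Now (2.4), together with $\|x\|\le\langle e,\hat x\rangle$ and $\|y\|\le\langle e,\hat y\rangle$, gives
$$\sigma\theta\,(z_j'-z_j)\le(\sqrt\varepsilon-\sqrt{\varepsilon'})^2.\tag{6.3}$$

Almost surely there is no breakpoint at the fixed $\varepsilon$. The support is then locally constant, so $z$ is a smooth function of the parameter and the noise nearby. Let $-r_j$ be the derivative of $z_j$ in the direction $D$. Put $\varepsilon'=\varepsilon(1-\alpha\theta)$ in (6.3), divide by $\theta^2$, and let $\theta\to0$. This gives
$$\sigma(\alpha\dot z_j-r_j)\le\varepsilon\alpha^2/4\qquad\forall\alpha\in\Re,$$
and hence $\dot z_j^2\le\varepsilon r_j/\sigma$.

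Along each line with direction $D$, the function $z_j$ is bounded and locally Lipschitz, and by (6.3) it is nonincreasing. We may therefore integrate by parts. As $\sum_{k<l}D_{kl}G_{kl}=(Ge)_j$, we get $E\,r_j=-E[z_j(Ge)_j]$. Thus
$$\sum_jE\,r_j=-E\langle z,Ge\rangle\le E\|Ge\|\le n+1.$$
Since $u=z/\|z\|$ and $\|z\|^2\ge1/(n+1)$,
$$E\|\dot u\|^2\le(n+1)\,E\|\dot z\|^2\le\varepsilon/\varepsilon_0.\tag{6.4}$$
By Minkowski's inequality, the range $\varepsilon\le\varepsilon_0$ contributes at most 2 to $(E\,\ell_u^2)^{1/2}$. ∎

The last theorem provides a nearly matching lower bound. It is built on the matrix of Murty [1978].

**6.5 Theorem.** *Let $2\le k\le n$ and $\eta=2^{-k}/(1500k^5)$. There is $\bar A=[\bar M\ \ \bar q]$, with $\bar M$ positive semidefinite and $\|\bar A\|\le1$, such that*
$$N\ge\frac{n\,2^k}{16k}$$
*for every $A=[M\ \ q]$ with $M$ positive semidefinite and $\|A-\bar A\|\le\eta$.*

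**Proof**

Let $S$ be the lower triangular matrix of order $k$ with 1 on the diagonal and 2 below it. Then $S+S^T=2ee^T$ and $\|S\|\le2k$. Put
$$J=\Big[\frac1{2k},\frac1k\Big],\qquad\theta_0=\frac{k-1}{k+1},\qquad c_j=\frac1{4k}\Big(\frac{\theta_0}2\Big)^{j-2}.$$
As $\varepsilon$ runs through $J$, the number $2/(1+\varepsilon)$ covers an interval of length at least $2c_2$. Let $-p_2$ be its midpoint. Complete the vector $p\in\Re^k$ by $p_1=-1$ and $p_{j+1}=p_j-c_{j+1}$ for $j\ge2$. Then $\|p\|\le2k$.

Let $m=\lfloor n/k\rfloor$. Form $M_0$ from $m$ diagonal blocks $S$, and $q_0$ from $m$ copies of $p$, padding both with zeros. Set
$$\bar M=\frac{M_0}{4k},\qquad\bar q=\frac{q_0}{4k\sqrt m}.$$
Each has norm at most $\frac12$.

Positive scalings of $M$ and of $q$ leave $N$ unchanged. So let $x(\varepsilon)$ be the path for $M_1=4kM$ and $q_1=4k\sqrt m\,q$. Its slack is $(M_0+\varepsilon I)x+q_0+\zeta$, where
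$$\zeta(\varepsilon)=(M_1-M_0)x(\varepsilon)+q_1-q_0.$$
On $J$ we have $\|\dot x\|\le\|x\|\le\|q_1\|/\varepsilon\le8k^2\sqrt m$. Hence the vector with components $\max_J|\zeta_i|$ has norm at most
$$\|\zeta(1/k)\|+\int_J\|\dot\zeta\|\,\frac{d\varepsilon}\varepsilon\le65k^3\eta\sqrt m.$$
So in at least half of the blocks, $|\zeta_i|\le\beta:=100k^3\eta$ throughout $J$, for every index $i$ of the block. Since $\theta_0^{k-2}\ge\exp(-2)>2/15$, we have $c_k>2k\beta$.

Take such a block, number its indices $1,\dots,k$, and put
$$a_j=2\sum_{l<j}x_l+p_j+\zeta_j.$$
Then $x_j=(-a_j)_+/(1+\varepsilon)$ and $w_j=(a_j)_+$, so every zero of $a_j$ is a breakpoint. With $\theta=(1-\varepsilon)/(1+\varepsilon)\ge\theta_0$, we have for $j\ge2$
$$a_{j+1}=\max(a_j,-\theta a_j)-c_{j+1}+\zeta_{j+1}-\zeta_j.$$

We claim that for $2\le j\le k$ there are $2^{j-2}+1$ successive points of $J$ at which $a_j$ alternates in sign and $|a_j|\ge c_j-2j\beta>0$.

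For $j=2$ take the ends of $J$, since $a_2$ differs from $2/(1+\varepsilon)+p_2$ by at most $3\beta$. Suppose that the claim holds for some $j<k$. At each of its points,
$$a_{j+1}\ge\theta_0(c_j-2j\beta)-c_{j+1}-2\beta\ge c_{j+1}-2(j+1)\beta.$$
Between two successive points lies a zero of $a_j$, where $a_{j+1}\le-c_{j+1}+2\beta$. This proves the claim for $j+1$.

Each of these blocks thus has at least $2^{k-2}$ breakpoints, and there are at least $m/2\ge n/(4k)$ of them. ∎

**Remark**

Taking $k=n$ gives exponentially many breakpoints. Next let $\rho=\sigma\sqrt n$ lie between $2^{-n}$ and a sufficiently small absolute constant. In the model of Theorem 6.1, $\|A-\bar A\|\le C\rho$ with probability at least $\frac12$. Choosing the largest $k$ with $\eta\ge C\rho$ yields data for which
$$E\,N\ge\frac{c\sqrt n}{\sigma\log^6(1/\rho)}.$$
In this range Theorem 6.1 is therefore optimal in both $n$ and $\sigma$, up to logarithmic factors.
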